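\documentclass[11pt, reqno]{amsart}
\usepackage{amsfonts, amsmath, amssymb, amsthm}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\tail}{\overline{\Phi}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\cross}{cr}

\title[No-Trade Bands under General Alpha Decay]{On the Near-Optimality of No-Trade Bands under General Alpha Decay and Transaction Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
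We study long-run trading of one asset with a position limit, linear transaction costs, and Gaussian signals whose predictive power is spread over time. The number of signals and the length of their memory are arbitrary, so the state of the control problem is in general infinite-dimensional. We prove that two parameters suffice up to an absolute constant. If the signals do not reverse, a no-trade band on the discounted sum of return forecasts earns a fixed fraction of the optimal net reward, for every decay profile and every cost. The optimal reward is given, up to absolute constants, by a formula involving one Gaussian maximum. Under a turnover budget, an explicit band earns at least one fifth of the optimal gross reward, whether or not the signals reverse. Finally, we determine the order of the optimal reward for power-law decay and large costs. It has a phase transition at the exponent $3/2$.
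\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

\subsection{Multi-period trading with decaying signals}
This paper takes up the control problem of Ma and Smith \cite{MS25}. A manager is long or short one asset and pays a fee for each switch. Every new signal predicts returns over several periods, with a strength that depends on its age. Ma and Smith treat one signal that lives for two periods. They analyze a value iteration when the cost and the lagged coefficient are small, and they expand the optimal policy to first order in the cost. They also ask how fast and slow signals should be combined. In \cite{MS24} they study rules made of a linear filter and a no-trade band, and find a local optimum within that family for a one-period signal.

We compare rules of this simple kind with \emph{all} policies, for general alpha decay. There are three contributions: (i) a proof that, for signals without reversal, a band on one discounted forecast earns an absolute constant fraction of the optimal net reward, together with a two-sided formula for that reward; (ii) an explicit factor of five under a turnover budget, for arbitrary signals; (iii) the order of the optimal reward under power-law decay.

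Let us recall what is known. With quadratic costs and quadratic risk the problem is linear. G\^arleanu and Pedersen \cite{GP} showed that one should trade toward an exponentially weighted average of expected future targets, and Smerlak \cite{Sm} treats general stationary signals by Wiener--Hopf factorization. For superlinear costs and fractional Brownian prices, Guasoni, Nika and R\'asonyi \cite{GNR} found the growth rate of the optimal profit in the horizon.

Linear costs lead to no-trade zones, as Magill and Constantinides \cite{MC} observed. De Lataillade, Deremble, Potters and Bouchaud \cite{LDPB} solved the problem with a position limit when the predictor is a scalar Markov process. For predictors with several time scales there are approximate rules \cite{PV} and numerical solutions \cite{Ja}. Much of the rigorous theory concerns a fixed model whose cost tends to zero. See \cite{SS,ST}, and Autran \cite{Au} for non-Markovian targets. We know of no earlier guarantee that is uniform in both the decay profile and the cost.

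Several of our tools are borrowed. The discounted forecast is the analogue of the target in \cite{GP}, and its undiscounted version is the integrated predictability of \cite{LDPB}. Comparing a threshold rule with a maximum is the method of prophet inequalities \cite{SC}; see \cite{CC} for repeated trading at independent prices. Our upper bounds are information relaxations in the sense of \cite{BSS}. They use the link between truncated variation and interval crossings developed by \L ochowski \cite{Lo}. Such crossings of Gaussian processes also occur in fatigue analysis \cite{Ry}. The appendix uses ideas from the anti-concentration theory of Gaussian maxima \cite{CCK,Gi}.

\subsection{Our model}
Let $X_t$, $t\in\mathbb Z$, be independent standard Gaussian vectors in $\R^d$. The price movement is $Y_t=p_t+\varepsilon_t$, where $\varepsilon_t$ is unpredictable noise and
\begin{equation}\label{eq model}
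 p_t=\sum_{j\ge0}\ip{\rho_j}{X_{t-j}},\qquad \rho_j\in\R^d,\qquad 0<\sum_{j\ge0}|\rho_j|^2<\infty .
\end{equation}
The inputs are the \emph{decay profile} $\rho=(\rho_j)$, which the manager knows, and the cost $c\ge0$ of switching between the positions $-1$ and $1$. The model of \cite{MS25} has $d=1$ and finitely many nonzero $\rho_j$.

We say that the profile has \emph{no reversal} if
\begin{equation}\label{eq NR}
 \ip{\rho_i}{\rho_j}\ge0\qquad\text{for all } i,j\ge0 .
\end{equation}
This holds whenever all coefficients are nonnegative. The profile need not be monotone or summable. Delayed signals, long-memory signals, and sums of any number of independent fast and slow signals with nonnegative coefficients are all covered.

\subsection{Goal}
We want bounds whose constants do not depend on $d$, $\rho$ or $c$. The difficulty is that the net reward can be a tiny difference between gross profit and fees. A rule that captures $99\%$ of the optimal gross profit at the optimal turnover may lose money. The errors must therefore be controlled on the scale of the net profit per trade, which can be far below the standard deviation of the forecast.

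\subsection{Outline}
Section \ref{sec prelim} defines the policies, states the two main theorems, and lists the Gaussian facts that we use. Section \ref{sec band} bounds the reward of a band from below and proves the theorem on turnover. Section \ref{sec large} treats large costs, and Section \ref{sec conclusion} lists open questions. The upper bound on the optimal net reward is the longest argument and is given in Appendix \ref{app}.

\section{Preliminaries}\label{sec prelim}

We write $\Phi$ for the standard Gaussian distribution function and $\tail=1-\Phi$. Time intervals are intervals of integers. The oscillation $\osc_I V$ is $\max_IV-\min_IV$.

\subsection{Policies and rewards}
Let $(\F_t)$ be a filtration to which $X$ is adapted, with $(X_i)_{i>t}$ independent of $\F_t$. It may contain independent randomization.

\begin{definition}[Policy]
A policy is an adapted sequence of positions $q_t\in[-1,1]$, $t\ge-1$. Its gross reward and turnover over $n$ periods are
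\[
 g_n=\frac1n\sum_{t=0}^{n-1}\E\, q_tp_t,\qquad r_n=\frac1{2n}\sum_{t=0}^{n-1}\E|q_t-q_{t-1}| .
\]
A \emph{limit point} $(g,r)$ of the policy is a subsequential limit of $(g_n,r_n)$.
\end{definition}

\begin{definition}[Net reward]
We put $J(q)=\limsup_n(g_n-cr_n)$ and $\lambda(c)=\sup_qJ(q)$.
\end{definition}

Thus $J(q)=g-cr$ for some limit point, and $0\le r\le1$. The policies that we construct use only the positions $\pm1$. All results therefore hold also when positions are restricted to $\pm1$, as in \cite{MS25}.

\subsection{Band policies}

\begin{definition}[Score]
For a horizon $T>0$, put $\beta=T/(T+1)$ and
\[
 A_t=\sum_{i\ge0}\beta^{i+1}\E[p_{t+i}\mid\F_t]=\sum_{j\ge0}\ip{a_j}{X_{t-j}},
 \qquad a_j=\sum_{i\ge0}\beta^{i+1}\rho_{j+i}.
\]
We write $\sigma_T^2=\Var A_0$. For integer $T$ we put $M_T=\max_{0\le t<T}A_t$.
\end{definition}

The same $T$ sets the discount and the window of the maximum. If $p_t=\sum_kp_t^k$, where $p^k$ is an AR(1) signal with coefficient $\phi_k$, then
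\begin{equation}\label{eq AR}
 A_t=\sum_k\frac{p^k_t}{1-\phi_k+1/T}.
\end{equation}

\begin{definition}[Band policy]
For $\theta\ge0$, the policy $q^{T,\theta}$ takes $q_t=1$ if $A_t>\theta$, takes $q_t=-1$ if $A_t<-\theta$, and keeps $q_t=q_{t-1}$ otherwise.
\end{definition}

\begin{theorem}\label{thm main}
There is an absolute constant $\kappa\in(0,1/4]$ with the following property. Let $\rho$ be any profile without reversal, and let $c\ge0$. Define $Q_T$ by $\PP(M_T>Q_T)=\kappa$, and put
\[
 \Lambda(c)=\sup_{T=1,2,\dots}\frac{(Q_T-c/2)^+}{T}.
\]
Then
\begin{equation}\label{eq main}
 \frac{2\kappa}7\,\Lambda(c)\le\sup_{T,\theta}J(q^{T,\theta})\le\lambda(c)\le2\Lambda(c).
\end{equation}
In particular, $\sup_{T,\theta}J(q^{T,\theta})\ge(\kappa/7)\lambda(c)$. For the first inequality it suffices to use the thresholds $\theta=c/2+(Q_T-c/2)/7$.
\end{theorem}

The same cost $c$ appears in every term of \eqref{eq main}. The sequence $(Q_T)$ does not depend on $c$, so it describes the value of a profile at all cost levels at once. The constant $\kappa$ given by our proof is very small, and we do not compute it. For gross reward at a given turnover we obtain an explicit constant, and we do not need \eqref{eq NR}.

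\begin{theorem}\label{thm turnover}
Let $\rho$ be any profile and let $0<r_0\le1$. Take $T=1/(2r_0)$, and let $\theta\ge0$ be the smallest threshold for which $q^{T,\theta}$ has long-run turnover at most $r_0$. Let $g^*$ be its long-run gross reward. Then every limit point $(g,r)$ of any policy with $r\le r_0$ satisfies
\[
 g\le5g^*\qquad\text{and}\qquad g\le g^*+9r_0\sigma_T .
\]
Moreover $g^*\ge2r_0(\theta-\sigma_T)$. Hence the fraction of the optimum earned by the band tends to one as $\theta/\sigma_T\to\infty$, uniformly in the profile.
\end{theorem}

\subsection{Gaussian tools}
We use the following known facts.
\begin{enumerate}[label=(G\arabic*)]
\item Let $W$ be a centered Gaussian vector with covariance $\Gamma$, and let $W'$ be an independent copy. If $\Gamma$ is nonsingular and $f_1,f_2$ are Lipschitz, then \cite[Chapter 2]{AT}
\[
 \Cov(f_1(W),f_2(W))=\int_0^1\sum_{i,j}\Gamma_{ij}\,
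 \E\big[\partial_if_1(W)\,\partial_jf_2(W_\zeta)\big]\,d\zeta ,
\]
where $W_\zeta=\zeta W+\sqrt{1-\zeta^2}\,W'$. For any $\Gamma$ with nonnegative entries, an increasing event and a decreasing event are nonpositively correlated \cite{Pi}.
\item Marginals of log-concave functions are log-concave \cite{Pr}. Let $\xi$ have a log-concave density $f$, mean $m$ and standard deviation $s$. Then $x\mapsto\PP(\xi>x)$ is log-concave, $f\le1/s$, and $\PP(\xi>m+xs)\le e^{1-x}$ \cite[Section 5]{LV}. Every density with standard deviation $s$ has $\|f\|_\infty\ge1/(\sqrt{12}\,s)$.
\item If $\xi$ is the largest coordinate of a Gaussian vector, then $x\mapsto\Phi^{-1}(\PP(\xi\le x))$ is concave \cite{Eh}. By the Gaussian Poincar\'e inequality, $\Var\xi$ is at most the largest variance of a coordinate.
\item Let $(W_0,\dots,W_n)$ be centered Gaussian, with $\Var(W_t-W_{t'})\le v^2(|t-t'|/n)^\chi$ for some $\chi>0$. Then $\|\osc W\|_{L^{16}}\le C_\chi v$. This is Dudley's entropy bound combined with Gaussian concentration \cite[Chapters 1--2]{AT}.
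\end{enumerate}

\section{Approximate optimal policy with arbitrary transaction costs}\label{sec band}

\subsection{Reward of a band policy}
Since $\rho_j=(1+1/T)a_j-a_{j+1}$, we have $p_t=A_t-\E[A_{t+1}\mid\F_t]+A_t/T$. Hence, for every policy,
\begin{equation}\label{eq identity}
 \E\,q_tp_t=\E\,q_t(A_t-A_{t+1})+\frac1T\E\,q_tA_t .
\end{equation}
The score is a nonzero one-sided moving average. It is therefore ergodic, and each finite block of it has a nonsingular covariance.

It follows that $A$ leaves $[-\theta,\theta]$ infinitely often in both time directions. So the band policy has a stationary version, in which $q_t$ is the sign of the latest score outside the band. From any starting position, the policy agrees with this version after the first exit. We use the stationary version and write $N(\theta)=\PP(q_0\ne q_{-1})$ for its turnover. By \eqref{eq identity}, its gross reward is
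\begin{equation}\label{eq gross}
 \E\,q_0p_0=\E(q_0-q_{-1})A_0+\frac1T\E\,q_0A_0\ge2\theta N(\theta)+\frac1T\E\,q_0A_0 .
\end{equation}

Now assume \eqref{eq NR}. The vector $a_j-\beta^na_{j+n}$ is a nonnegative combination of the $\rho_i$, so
\begin{equation}\label{eq mono}
 \ip{a_i}{a_j}\ge\beta^n\ip{a_i}{a_{j+n}}\ge0\qquad(i,j,n\ge0).
\end{equation}
Also $\beta^T\ge1/e$. The covariance $\gamma(j)=\E A_0A_j$ thus satisfies
\begin{equation}\label{eq cov}
 0\le\gamma(j+n)\le e\,\gamma(j)\qquad(j\ge0,\ 0\le n\le T).
\end{equation}

\begin{proposition}\label{prop lower}
Assume \eqref{eq NR}. For every integer $T\ge1$ and every $x>0$, the threshold $\theta=c/2+x/7$ gives
\[
 J(q^{T,\theta})\ge\frac{2x}{7T}\,\PP(M_T>c/2+x).
\]
\end{proposition}

\begin{proof}
Put $h=6x/7$, $\psi(y)=\min\{1,(y-\theta)^+/h\}$ and $M=\max_{1\le t\le T}A_t$. We first show that
\begin{equation}\label{eq FKG}
 0\le\E\,q_0\psi(M)\le\frac eh\,\E\,q_0A_0 .
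\end{equation}
Let $f$ be a smooth, bounded, Lipschitz, nondecreasing function of $(A_0,A_{-1},\dots,A_{-n})$. Write $\partial_jf$ for its derivative in $A_{-j}$. The partial derivatives of $\psi(M)$ in $A_1,\dots,A_T$ are nonnegative, and their sum is at most $1/h$. By (G1) and \eqref{eq cov},
\[
 0\le\Cov(f,\psi(M))\le\frac eh\sum_{j=0}^n\gamma(j)\,\E\,\partial_jf=\frac eh\Cov(f,A_0).
\]
The band rule is nondecreasing in the score and in the previous position. So the position at time $0$ obtained from $q_{-n-1}=0$ is a nondecreasing function of $(A_0,\dots,A_{-n})$. It is continuous off finitely many hyperplanes, and the last display extends to it by mollification. It converges almost surely to $q_0$ as $n\to\infty$. Since $\E q_0=0$ by symmetry, \eqref{eq FKG} follows.

If $q_0=-1$ and $M>\theta$, there is an upward switch in $[1,T]$. The expected number of such switches is $TN(\theta)/2$. Therefore
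\[
 TN(\theta)\ge\E(1-q_0)\psi(M)\ge\PP(M>\theta+h)-\frac eh\,\E\,q_0A_0 .
\]
Finally, $2\theta-c=2x/7$ and $7/(2x)\ge e/h$. By \eqref{eq gross} and \eqref{eq FKG},
\[
 J(q^{T,\theta})\ge\frac{2x}{7T}\Big(TN(\theta)+\frac7{2x}\E\,q_0A_0\Big)\ge\frac{2x}{7T}\,\PP(M>c/2+x).\qedhere
\]
\end{proof}

The choice $x=Q_T-c/2$ gives the first inequality in \eqref{eq main}. The second is trivial, and the third is proved in Appendix \ref{app}.

\subsection{Band crossings}
A \emph{crossing} of $[y-w,y+w]$ by a sequence $V$ is a pair $t<t'$ such that $V_t$ and $V_{t'}$ lie outside the interval on opposite sides, while all intermediate values lie in it. Its length is $t'-t$. Distinct crossings of one interval overlap at most in an endpoint. The next lemma is a form of the indicatrix formula in \cite{Lo}.

\begin{lemma}\label{lem path}
Let $w\ge0$, and let $\cross(y)$ be the number of crossings of $[y-w,y+w]$ by $V_0,\dots,V_n$. For all numbers $q_t\in[-1,1]$,
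\[
 \sum_{t=0}^{n-1}q_t(V_t-V_{t+1})\le w\sum_{t=1}^{n-1}|q_t-q_{t-1}|+\int_\R\cross(y)\,dy+4w .
\]
\end{lemma}

\begin{proof}
Let $W_0=V_0$, and let $W_t$ be the point of $[V_t-w,V_t+w]$ nearest to $W_{t-1}$. Summation by parts for $V-W$ bounds the left side by
\[
 w\sum_{t=1}^{n-1}|q_t-q_{t-1}|+2w+\sum_{t=1}^n|W_t-W_{t-1}| .
\]
The last sum is the integral over $y$ of the number of passages of $W$ across $y$. For almost every $y$ these passages alternate in direction. An upward passage at time $t$ has $V_t=W_t+w>y+w$, and a downward one has $V_t<y-w$. So there is a crossing between any two consecutive passages. If $|y-V_0|>w$, there is also a crossing between time $0$ and the first passage. The last sum is thus at most $\int\cross(y)\,dy+2w$.
\end{proof}

Let $N(\theta,y)$ be the probability that a crossing of $[y-\theta,y+\theta]$ by $A$ ends at time $0$. Then $N(\theta,0)=N(\theta)$. The following inequality controls all translates of a band by the centered one. It does not use \eqref{eq NR}.

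\begin{proposition}\label{prop cross}
For all $T>0$ and $\theta\ge0$,
\[
 \int_\R N(\theta,y)\,dy\le\sqrt{24}\,\sigma_TN(\theta).
\]
\end{proposition}

\begin{proof}
The law of $(A_0,\dots,A_n)$ is invariant under time reversal and under change of sign. Hence $N(\theta,y)=2\sum_{n\ge1}P_n(y)$, where $P_n(y)$ is the probability that $(0,n)$ is a downward crossing. It suffices to prove $\int P_n\le\sqrt{24}\,\sigma_TP_n(0)$ for each $n$.

The variables $U=(A_0+A_n)/2$ and $V=(A_0-A_n)/2$ are independent. Denote their densities by $\varphi_1,\varphi_2$ and their variances by $s_1^2,s_2^2$, so that $s_1^2+s_2^2=\sigma_T^2$. Put
\[
 H(u,v,y)=\PP\big(|A_j-y|\le\theta\text{ for }0<j<n\mid U=u,\ V=v\big).
\]
The conditional mean is linear in $(u,v)$ and the conditional covariance is constant. So $H$ is log-concave by (G2). The two symmetries give
\[
 H(u,v,y)=H(u,-v,y)=H(-u,v,-y).
\]
Now $P_n(y)=\iint F\,du\,dv$, where
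\[
 F(u,v,y)=\varphi_1(u)\varphi_2(v)H(u,v,y)\,\mathbf 1\{v>\theta+|y-u|\}.
\]
The function $F$ is integrable, log-concave, and invariant under $(u,y)\mapsto(-u,-y)$. Thus $P_n$ is even and log-concave, and it is largest at $0$.

We may assume $\int F>0$ and normalize $F$ to a probability density. We use the following observation twice. Multiplying a centered Gaussian density by a nonincreasing function of $|x|$, and renormalizing, cannot increase its second moment.

The marginal density of $u$ is $\varphi_1$ times an even log-concave function. So $u$ has second moment at most $s_1^2$. The marginal density of $z=y-u$ is proportional to
\begin{gather*}
 \int_0^\infty\varphi_2(\theta+|z|+x)\,\overline H(z,\theta+|z|+x)\,dx,\\
 \text{where}\quad\overline H(z,v)=\int\varphi_1(u)H(u,v,u+z)\,du .
\end{gather*}
The function $\overline H$ is log-concave and even in each variable, so it is nonincreasing in $|z|$ and in $|v|$. The ratio $\varphi_2(\theta+|z|+x)/\varphi_2(z)$ is also nonincreasing in $|z|$. So $z$ has second moment at most $s_2^2$.

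Hence $y=u+z$ has standard deviation at most $s_1+s_2\le\sqrt2\,\sigma_T$. The last statement of (G2) gives $P_n(0)/\int P_n\ge1/(\sqrt{24}\,\sigma_T)$.
\end{proof}

\subsection{Turnover budget}

\begin{proof}[Proof of Theorem \ref{thm turnover}]
For fixed $\theta$, almost surely no $|A_t|$ equals $\theta$. Then $q_0$ and $q_{-1}$ are unchanged by small changes of the threshold, so $N$ is continuous. Also $N(\theta)\le\PP(|A_0|>\theta)\to0$ as $\theta\to\infty$. The smallest admissible threshold therefore exists, and either $\theta=0$ or $N(\theta)=r_0$. In both cases $\theta N(\theta)=\theta r_0$.

Put $x=\theta/\sigma_T$ and $\omega=\sqrt{2/\pi}$. Combine \eqref{eq identity}, Lemma \ref{lem path} with $w=\theta$, and Proposition \ref{prop cross}. This gives
\[
 g\le2\theta r_0+\sqrt{24}\,\sigma_Tr_0+2r_0\E|A_0|=2r_0\sigma_T\,(x+\sqrt6+\omega).
\]
For the band policy, $q_0A_0=|A_0|$ outside the band and $q_0A_0\ge-|A_0|$ inside it. So \eqref{eq gross} gives
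\[
 g^*\ge2r_0\sigma_T\big(x+\omega(2e^{-x^2/2}-1)\big)\ge2r_0\sigma_T(x-\omega).
\]
Since $2(\sqrt6+2\omega)<9$ and $\omega<1$, both additive bounds follow.

Next, $e^{-x^2/2}\ge1-x/2$ for all $x\ge0$. On $[0,1]$ this follows from $e^{-x^2/2}\ge1-x^2/2$. On $[1,2]$ it follows from convexity and the tangent line at $1$. Thus $g^*\ge2r_0\sigma_T(\omega+(1-\omega)x)$. As $5(1-\omega)>1$ and $4\omega>\sqrt6$, we get $g\le5g^*$.
\end{proof}

\section{Optimal reward with large transaction costs}\label{sec large}

\subsection{Power-law decay}
Theorem \ref{thm main} reduces the order of the optimal reward to a question about Gaussian extremes. In this section, constants may depend on the profile unless we say otherwise. The symbol $\asymp$ means that the ratio stays between two positive constants. For a summable profile we put
\[
 b_j=\sum_{i\ge j}\rho_i,\qquad \sigma^2=\sum_{j\ge0}|b_j|^2 .
\]

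\begin{theorem}\label{thm power}
Let $d=1$ and $\rho_j=(1+j)^{-\nu}$. As $c\to\infty$,
\[
 \lambda(c)\asymp
 \begin{cases}
  c^{-(2\nu-1)/(3-2\nu)}, & 1/2<\nu<3/2,\\[2pt]
  c^{-3/4}\exp\big(-c/(4\sqrt2)\big), & \nu=3/2,\\[2pt]
  c^{-2}\exp\big(-c^2/(8\sigma^2)\big), & \nu>3/2 .
 \end{cases}
\]
The last line holds for every profile without reversal, in any dimension, such that $|\rho_j|=O(j^{-\nu})$ for some $\nu>3/2$.
\end{theorem}

\begin{proof}
\emph{Slow decay.} Put $H=3/2-\nu\in(0,1)$. It suffices to show $Q_T\asymp T^H$, since then $\Lambda(c)\asymp c^{1-1/H}$.

For $j<T$ we have $a_j\ge e^{-1}T(2T)^{-\nu}$. Hence $Q_T\ge\Phi^{-1}(3/4)\sigma_T\ge T^H/C$. For the upper bound, choose $\mu\in(0,1/2)$ with $\mu>\nu-1$. From $(1+i+j)^{-\nu}\le(1+j)^{-\mu}(1+i)^{\mu-\nu}$ we get
\[
 a_j\le CT^{1+\mu-\nu}(1+j)^{-\mu}.
\]
Also $a_j\le T(1+j)^{-\nu}$. Using the first bound for $j<T$ and the second for $j\ge T$ gives $\sigma_T\le CT^H$. As $a_j$ is decreasing,
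\[
 \Var(A_n-A_0)\le2\sum_{j<n}a_j^2\le CT^{2H}(n/T)^{1-2\mu}.
\]
By (G4), $\E|M_T|\le CT^H$. Markov's inequality now gives $Q_T\le CT^H$.

\emph{Critical decay.} Here $b_j=2(1+j)^{-1/2}+O((1+j)^{-3/2})$, and
\[
 0\le b_j-a_j\le\sum_{i\ge0}\min\{1,(i+1)/T\}(1+i)^{-3/2}\le CT^{-1/2}.
\]
For $j,n<T$ it follows that
\[
 a_ja_{j+n}=\frac4{\sqrt{(1+j)(1+j+n)}}+O\big((1+j)^{-2}+T^{-1/2}(1+j)^{-1/2}\big).
\]
The terms with $j\ge T$ contribute $O(1)$ to $\gamma(n)=\sum_ja_ja_{j+n}$, because $a_j\le T(1+j)^{-3/2}$. Hence
\[
 \gamma(n)=4\log\frac T{1+n}+O(1)\qquad(0\le n<T).
\]
We apply a theorem of Ding, Roy and Zeitouni \cite[Theorem 1.2]{DRZ} to $A/2$. Suppose that centered Gaussian vectors indexed by $[0,T)$ have covariances within a fixed constant of $\log(T/(1+|t-t'|))$. The theorem says that their maxima, minus $\sqrt2\log T-\frac3{2\sqrt2}\log\log T$, form a tight sequence. Therefore
\[
 Q_T=\Theta(T)+O(1),\qquad\Theta(T)=2\sqrt2\,\big(\log T-\tfrac34\log\log T\big).
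\]
Let $T_c$ be the large solution of $\Theta(T_c)=c/2$. Then $T_c\asymp c^{3/4}e^{c/(4\sqrt2)}$. For large $T$, the derivative of $\Theta$ with respect to $\log T$ lies in $[2,3]$. So $Q_T-c/2$ is negative for $T<T_c/C$, and it is at most $3\log(CT/T_c)$ otherwise. It exceeds $1$ at $T=\lceil CT_c\rceil$. Thus $\Lambda(c)\asymp1/T_c$.

\emph{Fast decay.} By \eqref{eq NR}, $\sigma_T\le\sigma$. A union bound gives $\kappa\le T\,\tail(Q_T/\sigma)$. Since $\tail(u+x)\le\tail(u)e^{-ux}$ for $u,x\ge0$,
\begin{equation}\label{eq fast upper}
 \lambda(c)\le\frac2\kappa\sup_{x>0}x\,\tail\Big(\frac{c/2+x}\sigma\Big)\le\frac{2\sigma^2}{\kappa c}\,\tail\Big(\frac c{2\sigma}\Big).
\end{equation}
This is the required upper bound.

For the lower bound, let $Z_t=\sum_j\ip{b_j}{X_{t-j}}$. Its covariance at lag $n$ is $O(n^{3/2-\nu})$ by the Cauchy--Schwarz inequality. Put $u=c/2+2/c$ and $T=\lceil1/\tail(u/\sigma)\rceil$, so that $T\asymp c\,e^{c^2/(8\sigma^2)}$. Berman's theorem \cite[Theorem 4.3.3]{LLR} applies to stationary Gaussian sequences with correlations $o(1/\log n)$. As $T\,\tail(u/\sigma)\to1$, it gives $\PP(\max_{[0,T)}Z>u)\to1-1/e$.

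Fix $0<\eta<\min\{1,\nu-3/2\}$. Since $1-\beta^{i+1}\le((i+1)/T)^\eta$, we have $|b_j-a_j|\le CT^{-\eta}(1+j)^{1+\eta-\nu}$. Hence $\|Z_0-A_0\|_{L^2}\le CT^{-\eta}$, and
\[
 \E\max_{[0,T)}|Z-A|\le CT^{-\eta}\sqrt{\log2T}=o(1/c).
\]
So $\PP(M_T>c/2+1/c)\ge1/2$ for large $c$. Proposition \ref{prop lower} gives $\lambda(c)\ge1/(7cT)$.
\end{proof}

\subsection{Two comparisons}
First take the two-period model of \cite{MS25}, with $\rho_0,\rho_1>0$. The naive policy used there as a baseline trades only when $|p_t|\ge c/2$. Since $p_t=Z_t-\E[Z_{t+1}\mid\F_t]$, its gross reward is
\[
 \E(q_0-q_{-1})Z_0\le2\,\E\big[|Z_0|\mathbf 1\{|p_0|\ge c/2\}\big]\le C\exp\Big(-\frac{c^2}{8(\rho_0^2+\rho_1^2)}\Big).
\]
But $\sigma^2=(\rho_0+\rho_1)^2+\rho_1^2>\rho_0^2+\rho_1^2$. So the naive policy earns a vanishing fraction of the optimum as $c\to\infty$, however small $\rho_1/\rho_0$ is.

Next combine a fast and a slow signal. Let $p_t=W_t+G_t/L$, where $W$ is standard white noise and $G$ is an independent AR(1) process with variance one and coefficient $1-1/L$. Choose $c$ so that $\tail(c/2)=1/L$, and let $L\to\infty$. Each signal alone has $\sigma=1$, so by \eqref{eq fast upper} it earns $O(1/(L\sqrt{\log L}))$. At horizon $T=L$, \eqref{eq AR} gives $A_t=\frac L{L+1}W_t+\frac12G_t$. With probability at least $(1-1/e)\tail(4)$, some $t\in[0,L)$ has $W_t>c/2$ and $G_t>4$. For large $L$ this forces $M_L>c/2+1$. By Proposition \ref{prop lower}, the combination earns at least an absolute constant times $1/L$. This is the order of what the slow signal would earn with no costs.

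\section{Conclusion}\label{sec conclusion}

For signals without reversal, one discounted forecast and one threshold capture the optimal net reward up to an absolute constant. This holds for any number of time scales and any cost. In particular, \eqref{eq AR} answers the question of \cite{MS25} on fast and slow signals up to a constant factor. Three questions remain open here.

1. \emph{The best constant.} Theorem \ref{thm main} gives no useful numerical fraction. What is the worst-case ratio of the best band reward to $\lambda(c)$?

2. \emph{Reversing signals.} Without \eqref{eq NR} we prove only Theorem \ref{thm turnover}. Is there an equally simple family with a guarantee on net reward for all profiles?

3. \emph{Other risk constraints.} We use a position limit on a single asset. Quadratic risk penalties and joint constraints on several assets are not covered.

\appendix
\section{Upper bound analysis}\label{app}

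We prove that $\lambda(c)\le2\Lambda(c)$. Throughout, \eqref{eq NR} holds, $T$ is a power of two, and $C$ denotes absolute constants. We will find a level $m$ and a fluctuation scale $\delta$ such that no policy with turnover about $1/T$ gains more than $2m+C\delta$ per switch. The main task is to rule out profitable bursts of rapid trading.

For a power of two $L\le T$, split the score into a recent and an old part:
\[
 A^L_t=\sum_{j<L}\ip{a_j}{X_{t-j}},\qquad R^L_t=A_t-A^L_t .
\]
Define also a cyclic version of the recent part, and its maximum:
\[
 \widetilde A^L_t=\sum_{j<L}\ip{a_j}{X_{(t-j)\bmod2L}},\qquad\xi_L=\max_{0\le t<2L}\widetilde A^L_t .
\]
Any $L$ consecutive values of $\widetilde A^L$ have the same law as those of $A^L$. Hence
\begin{equation}\label{eq cyclic}
 \PP\big(\max_{[0,L)}A^L>u\big)\le\PP(\xi_L>u)\le2\,\PP\big(\max_{[0,L)}A^L>u\big).
\end{equation}
We put
\[
 m=\E\xi_T\ge0,\qquad s^2=\Var\xi_T,\qquad\tau^2=\Var R_0^T,\qquad\delta=s+\tau .
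\]

\begin{lemma}\label{lem logconcave}
Each $\xi_L$ has a log-concave density. For $K\ge1$,
\[
 \PP(\xi_T>m+Ks)\ge\tail(4K+4).
\]
\end{lemma}

\begin{proof}
By \eqref{eq NR}, $|a_0|^2\ge\sum_i\beta^{2i+2}|\rho_i|^2>0$. So the support of the linear form $\widetilde A_0^L$ contains $0$ and lies in $\{0,-1,\dots,-L+1\}$ modulo $2L$. It cannot contain both $h$ and $-h$ for $h\not\equiv0$, so no nontrivial shift preserves it. The $2L$ forms $\widetilde A^L_t$ are therefore distinct, and the maximizer is almost surely unique.

By cyclic symmetry, $\xi_L$ has the law of $\widetilde A^L_0$ conditioned on the convex cone $\{\widetilde A_0^L\ge\widetilde A_t^L\text{ for all }t\}$. By (G2), this law has a log-concave density.

Let $u_0$ be the median of $\xi_T$ and $u_1$ its lower quartile. Then $|u_0-m|\le s$, and $u_0-u_1\ge s/4$ by (G2). The function $u\mapsto\Phi^{-1}(\PP(\xi_T\le u))$ is concave by (G3). It vanishes at $u_0$ and exceeds $-1$ at $u_1$. So it is at most $4(u-u_0)/s$ for $u\ge u_0$. Take $u=m+Ks$.
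\end{proof}

\begin{lemma}\label{lem last}
For $L\le T$, $u\in\R$ and $K\ge1$,
\begin{gather}
 \PP\big(\max_{[0,T)}A^L>u\big)\le2\,\PP(\xi_T>u),\label{eq last1}\\
 \PP(M_T>m+K\delta)\ge\tfrac12\,\tail(4K+4)\,\tail(K).\label{eq last2}
\end{gather}
\end{lemma}

\begin{proof}
Consider the event that $t$ is the \emph{last} time in $[0,T)$ with $A^L_t>u$. It depends only on the $X_i$ with $i>t-L$. So it is independent of the centered Gaussian variable $A^T_t-A^L_t$. Summing over $t$ gives
\[
 \PP\big(\max_{[0,T)}A^T>u\big)\ge\tfrac12\,\PP\big(\max_{[0,T)}A^L>u\big),
\]
and \eqref{eq last1} follows from \eqref{eq cyclic}. The same argument with $A^T$ and $R^T$ gives
\[
 \PP(M_T>u+K\tau)\ge\tail(K)\,\PP\big(\max_{[0,T)}A^T>u\big).
\]
Take $u=m+Ks$, and use \eqref{eq cyclic} and Lemma \ref{lem logconcave}.
\end{proof}

The next lemma shows that $\delta$ controls the old part at every scale.

\begin{lemma}\label{lem slow}
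For a power of two $L\le T$ and for $1\le n\le T$,
\begin{gather}
 \Var(R^L_n-R^L_0)\le C\delta^2\,\frac nL\log\frac{3T}L,\label{eq old}\\
 \Var\Big(\frac1T\sum_{t=0}^{n-1}A_t\Big)\le2\delta^2\,\frac nT .\label{eq drift}
\end{gather}
\end{lemma}

\begin{proof}
We first prove
\begin{equation}\label{eq aL}
 L|a_L|^2\le Cs^2\log(3T/L).
\end{equation}
Write $\widetilde A_t^T=\ip{\alpha_t}{\mathbf X}$, where $\mathbf X=(X_0,\dots,X_{2T-1})$. Let $\mathcal S$ be the average of $L$ consecutive cyclic shifts, so that $\mathcal S\alpha_t=L^{-1}\sum_{i=0}^{L-1}\alpha_{t+i}$. Put $\Pi=\mathcal S^*\mathcal S$, $B_t=\ip{\mathcal S\alpha_t}{\mathbf X}$ and $v^2=\Var B_t$.

For $0\le i<L$, the coefficient of $X_i$ in $B_0$ is $L^{-1}(a_0+\dots+a_{L-1-i})$. By \eqref{eq mono}, $\ip{a_j}{a_{j'}}\ge e^{-2}|a_L|^2$ for $j,j'\le L$. Therefore
\begin{equation}\label{eq v}
 v^2\ge\frac{L|a_L|^2}{3e^2}.
\end{equation}

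Let $U_k$ be the average of $|B_i|$ over $(k-1)L\le i<(k+1)L$, for $0\le k<2T/L$. Since $\ip{\Pi\alpha_t}{\mathbf X}=L^{-1}\sum_{i=0}^{L-1}B_{t-i}$, its absolute value is at most $2\max_kU_k$. Jensen's inequality gives $\E\exp(U_k^2/4v^2)\le\sqrt2$. Summing over $k$ and using Jensen's inequality again, we get
\[
 \E\max_t|\ip{\Pi\alpha_t}{\mathbf X}|\le4v\sqrt{\log(3T/L)} .
\]

For $\eta>0$, let $F=\eta\log\sum_t\exp(\ip{\alpha_t}{\mathbf X}/\eta)$. This function is convex, and its gradient is a convex combination of the $\alpha_t$. Let $\psi$ be a smooth distribution function with compactly supported derivative. Gaussian integration by parts gives
\[
 \E\,\psi(F)\ip{\Pi\nabla F}{\mathbf X}=\E\,\psi'(F)|\mathcal S\nabla F|^2+\E\,\psi(F)\operatorname{tr}(\Pi\nabla^2F).
\]
The last term is nonnegative, and the left side is at most $4v\sqrt{\log(3T/L)}$. As $\eta\to0$, we have $F\to\xi_T$ and $|\mathcal S\nabla F|\to v$ almost surely, because the maximizer is unique. Hence
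\[
 v^2\,\E\,\psi'(\xi_T)\le4v\sqrt{\log(3T/L)} .
\]
Since $\psi$ is arbitrary, the density of $\xi_T$ is at most $4v^{-1}\sqrt{\log(3T/L)}$. By (G2), $v\le Cs\sqrt{\log(3T/L)}$. With \eqref{eq v} this proves \eqref{eq aL}.

By \eqref{eq mono}, $\E R^L_0R^L_n\ge\beta^n\sum_{j\ge L+n}|a_j|^2$, and $|a_j|\le e|a_L|$ for $L\le j\le L+T$. Also $1-\beta^n\le n/T$. Thus
\[
 \Var(R_n^L-R_0^L)\le2\sum_{j=L}^{L+n-1}|a_j|^2+\frac{2n}T\sum_{j\ge L}|a_j|^2\le4e^2n|a_L|^2+\frac{2n\tau^2}T .
\]
Now \eqref{eq old} follows from \eqref{eq aL}.

For \eqref{eq drift}, put $\bar a=\sum_{j<T}a_j$. The average of $\widetilde A^T$ over the cycle has variance $|\bar a|^2/(2T)$. By cyclic symmetry it is uncorrelated with the deviations from that average, and so it is independent of them. Hence $|\bar a|^2\le2Ts^2$. The covariances of $A^T$ are nonnegative, and their sum over all lags in $\mathbb Z$ is $|\bar a|^2$. So $\Var\sum_{t=0}^{n-1}A^T_t\le2nTs^2$. Finally, $\Var\sum_{t=0}^{n-1}R_t^T\le n^2\tau^2\le nT\tau^2$. The triangle inequality gives \eqref{eq drift}.
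\end{proof}

A rapid round trip needs two rare events in one short window. This leads to a power greater than one in the next estimate.

\begin{lemma}\label{lem burst}
Let $u=m+3s$. For a power of two $L\le T$,
\[
 \E\big(\osc_{[0,L)}A^L-2u\big)^+\le32\,s\,(L/T)^{3/2}.
\]
\end{lemma}

\begin{proof}
Fix $x\ge0$ and put $\pi=\PP(\max_{[0,L)}A^L>u+x)$. The interval $[0,T)$ contains $k=\lceil T/(2L)\rceil$ windows $[2iL,(2i+1)L)$. The restrictions of $A^L$ to these windows are independent. By \eqref{eq last1} and (G2),
\[
 1-(1-\pi)^k\le2e^{-2-x/s}\le\tfrac12e^{-x/s}.
\]
Hence $k\pi\le-\log(1-\frac12e^{-x/s})\le e^{-x/s}$. Write $S(y)=\PP(\xi_L>y)$. By \eqref{eq cyclic},
\[
 S(u+x)\le(4L/T)\,e^{-x/s}\qquad(x\ge0).
\]
The covariances of $A^L$ are nonnegative. By (G1), symmetry and \eqref{eq cyclic},
\begin{align*}
 \E\big(\osc_{[0,L)}A^L-2u\big)^+
 &=\int_\R\PP\Big(\max_{[0,L)}A^L>y+u,\ \min_{[0,L)}A^L<y-u\Big)\,dy\\
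 &\le\int_\R S(u+y)S(u-y)\,dy .
\end{align*}
By Lemma \ref{lem logconcave}, $S$ is log-concave. So the last integrand is at most $S(u)^2\le(4L/T)^2$. It is also at most $(4L/T)e^{-|y|/s}$. The geometric mean of these two bounds has integral $32s(L/T)^{3/2}$.
\end{proof}

\begin{proposition}\label{prop upper}
There is an absolute constant $C_1$ such that every limit point $(g,r)$ of every policy satisfies
\[
 g\le2(m+5\delta)\,r+\frac{C_1\delta}T .
\]
\end{proposition}

\begin{proof}
We bound the two terms of \eqref{eq identity} with Lemma \ref{lem path}, sorting crossings by length. Let $\ell$ be a power of two. For a given band, at most two crossings with length in $(\ell/2,\ell]$ start in $[i\ell,(i+1)\ell)$. They lie inside $[i\ell,(i+2)\ell)$. So the crossings with these lengths contribute at most
\begin{equation}\label{eq dyadic}
 2\sum_i\big(\osc_{[i\ell,(i+2)\ell)}V-2w\big)^+
\end{equation}
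to $\int\cross(y)\,dy$. The windows may be cut off at the end of the sequence.

\emph{First term, short crossings.} Take $V=A$ and $w=u+\delta$, where $u=m+3s$. For $1\le k\le\log_2T$, put $\ell=2^{-k}T$ and $L=2^{\lceil k/4\rceil}\ell$. Then $2\ell\le L\le T$, and
\[
 \big(\osc_{[0,2\ell)}A-2w\big)^+\le\big(\osc_{[0,L)}A^L-2u\big)^++\big(\osc_{[0,2\ell)}R^L-2\delta\big)^+ .
\]
By Lemma \ref{lem burst}, the first summand has mean at most $C\delta2^{-9k/8}$. By \eqref{eq old} and (G4),
\[
 \|\osc_{[0,2\ell)}R^L\|_{L^{16}}\le C\delta\sqrt k\,2^{-k/8}.
\]
Since $(x-2\delta)^+\le x^{16}/\delta^{15}$, the second summand has mean at most $C\delta k^82^{-2k}$. By \eqref{eq dyadic}, the crossings of length at most $T/2$ contribute, in expectation and per unit time, at most
\[
 \frac{C\delta}T\sum_{k\ge1}2^k\big(2^{-9k/8}+k^82^{-2k}\big)\le\frac{C\delta}T .
\]

\emph{First term, long crossings.} In a block of $T$ consecutive times, at most two crossings of length greater than $T/2$ start, and at most two end. For $y\ge0$, charge each crossing to its endpoint where $A>y+w$. For $y<0$, charge it to its endpoint where $A<y-w$. After integrating in $y$, the expected contribution per block is at most $8\,\E(M_T-w)^+$. By \eqref{eq cyclic}, \eqref{eq old} with $L=T$, and (G4),
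\[
 \E(M_T-w)^+\le\E(\xi_T-m)^++\E|R^T_0|+\E\osc_{[0,T)}R^T\le C\delta .
\]
So the long-run average of the first term of \eqref{eq identity}, along the subsequence defining $(g,r)$, is at most $2wr+C\delta/T$.

\emph{Second term.} Put $V_t=-T^{-1}\sum_{i=0}^{t-1}A_i$, so that $V_t-V_{t+1}=A_t/T$. Apply Lemma \ref{lem path} with half-width $\delta$ on each block $[jT,(j+1)T]$ separately. All crossings inside a block have length at most $T$.

Let $\ell=2^{-k}T$ with $0\le k\le\log_2T$. The block has $2^k$ windows in \eqref{eq dyadic}. By \eqref{eq drift} and (G4), the oscillation of $V$ on each of them has $L^{16}$ norm at most $C\delta2^{-k/2}$. Hence, on each block,
\[
 \E\int\cross(y)\,dy\le C\delta\sum_{k\ge0}2^k2^{-8k}\le C\delta .
\]
The boundary term of the lemma is $4\delta$ per block, and an incomplete last block does not affect the limit. So the long-run average of the second term is at most $2\delta r+C\delta/T$.

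Adding the two bounds and using $w+\delta\le m+5\delta$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm main}]
Put $K=5+C_1$ and
\[
 \kappa=\tfrac12\,\tail(4K+4)\,\tail(K).
\]
By \eqref{eq last2}, $Q_T\ge m+K\delta$ for every power of two $T$. Let $q$ be any policy, and choose a limit point with $J(q)=g-cr$.

If $r>0$, choose the power of two $T$ with $1/(2T)<r\le1/T$. Proposition \ref{prop upper} gives
\[
 J(q)\le2r\,(m+K\delta-c/2)\le\frac2T\,(Q_T-c/2)^+\le2\Lambda(c).
\]

If $r=0$, the same proposition gives $J(q)\le C_1\delta/T$ for every power of two $T$. By (G3), $\delta\le2\sigma_T$. Since $\sum_{i\ge0}\beta^{i+1}=T$,
\[
 \frac{\sigma_T}T\le\frac1T\sum_{i\ge0}\beta^{i+1}\Big(\sum_{j\ge i}|\rho_j|^2\Big)^{1/2}\longrightarrow0\qquad\text{as }T\to\infty .
\]
So $J(q)\le0$ in this case.

Thus $\lambda(c)\le2\Lambda(c)$. Together with Proposition \ref{prop lower}, this proves \eqref{eq main}.
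\end{proof}

\end{document}
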